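# Controlling the false discovery rate without knowing the number of hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Benjamini–Hochberg threshold is a function of the empirical distribution of the $p$-values, and this one function controls the False Discovery Rate (FDR) for every number $m$ of independent tests. Adaptive procedures usually obtain finite sample control from a correction of order $1/m$. We ask whether a monotone procedure needs to know $m$ in order to adapt.

The answer depends on how far the target level $\alpha$ is inflated. If a monotone, asymptotically valid plug-in procedure keeps its level below $4\alpha$, it agrees with probability tending to one with a monotone threshold function that controls FDR for every $m$. The factor 4 is sharp. In particular, Storey's procedure with parameter $\lambda$ can be reproduced in this way if and only if $\lambda\le 3\alpha/(1-\alpha)$, and the Oracle procedure cannot be reproduced at all. If control must also survive when $p$-values are repeated with unknown, unequal multiplicities, the sharp factor for the family of Storey procedures is 2.

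## 1. Introduction

The procedure of Benjamini and Hochberg [1], denoted by BH95, sees the data only through the empirical distribution function of the $p$-values. Neuvial [12] called such rules *threshold functions*, and derived central limit theorems for their False Discovery Proportion (FDP). His theory covers procedures that adapt to the proportion $\pi_0$ of true nulls, including Sto02 [16], FDR08 [6] and BR08 [5]. However, the versions of these procedures that control FDR in finite samples are not threshold functions, because they contain a correction depending on the number $m$ of hypotheses. It is shown in [12] that small corrections leave the limit law unchanged. We ask whether they are necessary: can a single threshold function control FDR for every $m$ and behave like a given adaptive procedure when $m$ is large?

The question has a concrete meaning. A threshold function is unchanged when every $p$-value is repeated $r$ times, as when an image is upsampled by copying pixels. Its guarantee therefore holds when the effective number of tests is unknown. A correction of order $1/m$ gives no such protection. Applied to many copies of one null $p$-value, the corrected Storey procedure STS04($\lambda$) of [17] has FDR equal to $\lambda$.

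The closest positive result is the two-stage procedure of Benjamini, Krieger and Yekutieli [3]. It is a threshold function and is valid for every $m$, but it pays a constant factor $1+\alpha$ and detects only the signals rejected at its first stage. The estimators of $\pi_0$ in [5, 17], their weighted versions [14], and the recent refinements in [7, 10] use $m$ or the individual weights. The closed BH procedure [9] is valid under positive regression dependence, which covers repeated $p$-values, but it depends on $m$ and does not aim to match a plug-in procedure. Rajchert and Keich [13] ask whether the "+1" of competition-based testing can be lowered within a fixed formula. Here every monotone rule is allowed.

**Organization of the paper.** Section 2 formulates the problem. Section 3 gives a general construction and a matching obstruction. Section 4 applies them to existing procedures, and section 5 treats unequal multiplicities. The results are discussed in section 6 and proved in section 7.

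## 2. Background and notation

### 2.1. Background

Fix $\alpha\in(0,1)$. Among $m$ $p$-values $P_i$, there are $m_0$ null ones and $m_1=m-m_0$ others. The null $p$-values are independent, uniform, and independent of the others, whose joint law is arbitrary. We write $\widehat G_m$ for the empirical distribution function, $U(u)=u$, and $\|\cdot\|$ for the supremum norm. For a distribution function $F$ on $[0,1]$, let
$$\pi_F(t)=\frac{1-F(t)}{1-t}.$$
The Dirac-Uniform sample $\mathbb D_{m,k}$ is the empirical distribution function of $k$ independent uniform variables and $m-k$ zeros.

**Model.** For asymptotic statements, a *model* is a mixture $G=\pi_0U+(1-\pi_0)G_1$, where $\pi_0\in(0,1)$ and $G_1\ne U$ is a concave distribution function with $G_1(0)=0$. In a model, $m_0=\lceil\pi_0m\rceil$ and the non-null $p$-values are independent with law $G_1$. Note that $G>U$ on $(0,1)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\mathbb P(\|\widehat G_m-G\|>\eta)$ is exponentially small for each $\eta>0$.

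### 2.2. Formalism

A *threshold function* $\mathcal T$ maps distribution functions on $[0,1]$ measurably to $[0,1]$. It rejects the hypotheses with $P_i\le\mathcal T(\widehat G_m)$. It is *monotone* if $F\le F'$ implies $\mathcal T(F)\le\mathcal T(F')$. Some restriction of this kind is needed, since an arbitrary functional could read $1/m$ from the jumps of $\widehat G_m$.

**Definition 2.1** (Validity). *$\mathcal T$ is* valid *if its FDR is at most $\alpha$ for every $m$, every $m_0$ and every law of the non-null $p$-values. It is* strongly valid *if, for all such configurations and all positive weights $w_i$ summing to one,*
$$\mathbb E\left[\frac{\sum_{i\text{ null}}w_i\mathbf 1\{P_i\le\mathcal T(F)\}}{F(\mathcal T(F))}\right]\le\alpha,\qquad F(u)=\sum_iw_i\mathbf 1\{P_i\le u\},$$
*with the convention $0/0=0$.*

The left-hand side is the weighted FDR of [2]. For rational weights it is the ordinary FDR when the $p$-values are repeated with arbitrary multiplicities.

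**Definition 2.2** (Reproduction). *$\mathcal T^*$* reproduces *$\mathcal T$ in a model if $\mathbb P(\mathcal T^*(\widehat G_m)\ne\mathcal T(\widehat G_m))\to0$.*

This is stronger than asymptotic equivalence in the sense of [12]. Every limit law for the FDP of $\mathcal T$ passes to $\mathcal T^*$.

**Procedures studied.** We consider plug-in threshold functions
$$\mathcal T(F)=\max\{t\in[0,\lambda]:\ t\le\mathcal A(F)F(t)\},\tag{1}$$
with truncation point $\lambda\in(0,1]$ and level function $\mathcal A$. One-stage procedures can also be written in this form (section 4.1).

### 2.3. Overview of main results

Theorem 3.2 shows that $m$ is not needed when $\mathcal A$ stays below $4\alpha$. Its main ingredient is a finite sample inequality, Theorem 3.1, in which the constant 4 appears as the reciprocal of $\max_\pi\pi(1-\pi)$. Theorem 4.1 shows that the constant is sharp, and that Sto02, FDR08 and BR08 share the critical parameter $3\alpha/(1-\alpha)$. Theorem 5.1 gives the sharp constant 2 for strong validity.

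## 3. Finite sample properties of threshold procedures

### 3.1. An inequality for guarded procedures

For $0<L\le1$ and $\delta>0$, let
$$\mathcal S(F)=\sup\{t\le1:\ F(u)\ge u/L\text{ for all }u\in[\delta,t)\},$$
and consider the requirement
$$F(u)\ge u\quad\text{for all }u\in[\delta,1-\delta].\tag{2}$$
We call $\mathcal T$ *$(L,\delta)$-guarded* if $\mathcal T\le\mathcal S$, and $\mathcal T(F)=0$ whenever (2) fails. In large samples from a model, these guards hardly affect a plug-in procedure whose level stays below $L$. In small samples they have a strong effect.

**Theorem 3.1** (FDR of a guarded procedure). *Let $\mathcal T$ be monotone and $(L,\delta)$-guarded, and let $m\le L/(4\delta)$. Then $\mathsf{FDR}\le L/4$. If $m_1\ge1$, then*
$$\mathsf{FDR}\le L\,\frac{m_0}{m}\,\frac{m_1}{m},$$
*with equality for the largest guarded threshold function when all non-null $p$-values are zero.*

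For comparison, BH95 at level $L$ has FDR $Lm_0/m$.

### 3.2. Valid versions of plug-in procedures

**Condition C.1** (Bounded level). *$\mathcal A$ is monotone, and $0<a_0\le\mathcal A\le\Lambda<1$ for constants $a_0$ and $\Lambda$.*

**Condition C.2** (Asymptotic validity). *As $m\to\infty$,*
$$b_m=\max_{1\le n\le m}\Big(\frac nm\,\mathbb E\,\mathcal A(\mathbb D_{m,n-1})-\alpha\Big)_+\longrightarrow0 .$$

Condition C.2 holds if $\mathcal A$ is uniformly continuous for $\|\cdot\|$ and $\mathcal A(1-\pi+\pi U)\le\alpha/\pi$ for all $\pi\in(0,1]$. If $\mathcal A$ is also Lipschitz, then $b_m=O(m^{-1/2})$.

**Theorem 3.2** (Existence of a valid version). *Let $\mathcal T$ be given by (1), and assume Conditions C.1 and C.2 with $\Lambda\le4\alpha$. There is a valid monotone threshold function $\mathcal T^*\le\mathcal T$ with the following properties.*

*(i) If $\Lambda<4\alpha$, then $\mathcal T^*$ reproduces $\mathcal T$ in every model. If moreover $b_m=O(m^{-\gamma})$ with $0<\gamma\le1$, the two differ with probability $O(m^{-\gamma})$.*

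*(ii) If $\Lambda=4\alpha$, then $\mathcal T^*$ reproduces $\mathcal T$ in every model for which there is $\Lambda'<\Lambda$ with*
$$\mathbb P\big(\mathcal T(\widehat G_m)\le\Lambda'\,\widehat G_m(\mathcal T(\widehat G_m))\big)\to1.\tag{3}$$

### 3.3. An obstruction

Monotonicity compares samples of different sizes. Validity for two hypotheses therefore restricts the behavior for all $m$.

**Proposition 3.3.** *Let $\mathcal T$ be monotone and control FDR for $m=2$. Then $F(2\alpha)<1/2$ implies $\mathcal T(F)\le2\alpha$.*

## 4. Results for procedures of interest

### 4.1. One-stage and two-stage adaptive procedures

Let $\lambda\in(0,1)$. We consider the threshold functions $\max\{u\le\lambda:F(u)\ge r(u)\}$ with the following curves $r$.

| Procedure | $r(u)$ | Level function in (1) |
|---|---|---|
| Sto02($\lambda$), truncated at $\lambda$ | $u\,\pi_F(\lambda)/\alpha$ | $\min\{\Lambda,\alpha/\pi_F(\lambda)\}$ |
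| FDR08($\lambda$) | $f_\alpha(u)=u/(\alpha+(1-\alpha)u)$ | $\alpha+(1-\alpha)\mathcal T(F)$ |
| BR08($\lambda$) | $u/(\alpha(1-\lambda)+u)$ | $\alpha(1-\lambda)+\mathcal T(F)$ |

The first row is STS04($\lambda$) without its correction. The last column is justified in section 7.3. All three levels are bounded by $\Lambda=\alpha+\lambda-\alpha\lambda$.

**Theorem 4.1** (Critical parameter). *Let $\mathcal T$ be any of these three procedures. The following are equivalent:*

*(i) some valid monotone threshold function reproduces $\mathcal T$ in every model with $G(\lambda)\ne f_\alpha(\lambda)$;*

*(ii) $\lambda\le3\alpha/(1-\alpha)$.*

*If the inequality is strict, no model need be excluded, and for Sto02($\lambda$) the expected number of rejections lost is $O(1)$. If (ii) fails, there is a model in which, with probability tending to one, $\mathcal T(\widehat G_m)=\lambda$ while every valid monotone threshold is at most $2\alpha$.*

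Thus the choice $\lambda=\alpha$ recommended in [5] never requires knowledge of $m$. The usual choice $\lambda=1/2$ requires it exactly when $\alpha<1/7$.

### 4.2. The role of regularity conditions

*Remark* 4.2. For Sto02($\lambda$), the obstruction persists under the regularity conditions of [12]. Suppose that $\Lambda>4\alpha$. For small $\varepsilon$, let $G$ be the broken line through $(0,0)$, $(\varepsilon^2,\varepsilon)$, $(\lambda,\lambda/\Lambda-\varepsilon^2)$ and $(1,1)$, with rounded corners if desired. It is steep at the origin, and $G(\lambda)<f_\alpha(\lambda)$. Its level is $\Lambda-O(\varepsilon^2)$, while $G(t)=t/\Lambda+\varepsilon(1-t/\lambda)+O(\varepsilon^2)$ for fixed $t\in(0,\lambda)$. The limiting threshold therefore exceeds $2\alpha$, although $G(2\alpha)<1/2$.

For FDR08, a single crossing assumption removes the obstruction, because the last crossing can be replaced by the first. Let
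$$\mathcal B(F)=\max\{u:\ u\le\alpha(1-u)F(u)\},\qquad \mathcal T^\flat(F)=1\wedge\inf\{u\ge\mathcal B(F):\ F(u)<f_\alpha(u)\}.$$
The following complement adapts the step-down argument of [8].

**Proposition 4.3.** *$\mathcal T^\flat$ is monotone and strongly valid. Consider a model with $G'(0+)>1/\alpha$. Assume that, for some $\tau\in(0,\lambda)$, $G>f_\alpha$ on $(0,\tau)$, $G<f_\alpha$ on $(\tau,\lambda]$, and $G'(\tau)<f_\alpha'(\tau)$. Then the thresholds of $\mathcal T^\flat$ and FDR08($\lambda$) differ by $o_P(m^{-1/2})$.*

### 4.3. The Oracle procedure

Call $\mathcal T$ *Oracle-consistent at $\pi\in(\alpha,1)$* if
$$\mathcal T(\widehat G_m)\xrightarrow{P}\max\{t:\ \pi t\le\alpha G(t)\}$$
in every model with $\pi_0=\pi$ and $G_1=1$ near 1. In these models $\pi_0$ is simply the slope of $G$ near 1.

**Proposition 4.4.** *A valid monotone threshold function is Oracle-consistent at no more than one value of $\pi$.*

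## 5. Connection with unequal multiplicities

For $\rho\in(\alpha,1)$ and $\lambda\in(0,1)$, let $\mathcal T_{\lambda,\rho}$ be procedure (1) with
$$\mathcal A(F)=\frac{\alpha}{\max\{\rho,\pi_F(\lambda)\}}.$$
This is Storey's procedure with the estimate of $\pi_0$ bounded below by $\rho$. It inflates the level by at most $1/\rho$.

**Theorem 5.1** (Critical null proportions).

*(i) If $\rho>1/4$, then for every $\lambda$ some valid monotone threshold function reproduces $\mathcal T_{\lambda,\rho}$ in all models. If $\rho<1/4$, this fails for all $\lambda$ close enough to 1.*

*(ii) If $\rho>1/2$, then for every $\lambda$ some strongly valid monotone threshold function reproduces $\mathcal T_{\lambda,\rho}$ in all models. If $\rho<1/2$, this fails for all $\lambda$ close enough to 1.*

*In both positive statements, the probability of disagreement is $O(1/m)$.*

Suppose that $\pi_0\ge\rho>1/2$. Then protection against every pattern of repeated $p$-values costs a bounded expected number of rejections on independent data.

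## 6. Concluding remarks

**Nature of the results.** The constructions determine what is possible. They are not tuned for practice: they occasionally reject nothing, and the constant $\delta$ in Theorem 5.1(ii) comes from a compactness argument.

**Procedures that know $m$.** The proof of Proposition 3.3 also applies at a fixed even $m$, to any symmetric monotone threshold that controls FDR on two equal blocks of repeated $p$-values. The loss in Theorem 4.1 is thus a cost of robustness, whether or not the formula involves $m$.

**Open cases.** We have not settled the endpoints in Theorem 5.1, except as in Theorem 3.2(ii). Nor have we found the critical $\rho$ for strong validity at a fixed $\lambda$.

## 7. Proof of main results

We use two classical results.

*Ballot theorem* [18]. If $P_1,\dots,P_n$ are independent uniform variables, $w_i>0$ and $\sum w_i\le d$, then
$$\mathbb P\Big(\sum_iw_i\mathbf 1\{P_i>u\}\le d(1-u)\text{ for all }u\in[0,1]\Big)=1-\frac{\sum_iw_i}{d}.\tag{4}$$
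With equal weights, (4) shows that $\{0<y_1<\dots<y_v:\ y_j\le h+j-1\text{ for all }j\}$ has volume
$$Q_v(h)=\frac{h(h+v)^{v-1}}{v!},\qquad Q_0(h)=1.$$

*FKG inequality* [11]. Under the uniform law on a subset of $\mathbb R^v$ that is closed under coordinatewise minima and maxima, bounded nondecreasing functions are nonnegatively correlated.

The *contribution* of a null $i$ is the expectation of its term in Definition 2.1. Let $D^{(i)}$ be the weighted distribution function obtained by moving $P_i$ and all non-null $p$-values to 0. Part (i) of the next lemma is the usual leave-one-out bound [3, 5].

**Lemma 7.1.** *Let $\mathcal T$ be monotone.*

*(i) If $\mathcal T(F)\le\ell(F)F(\mathcal T(F))$ for a monotone $\ell\ge0$, the contribution of $i$ is at most $w_i\,\mathbb E\,\ell(D^{(i)})$.*

*(ii) If $\mathcal T$ is $(L,\delta)$-guarded, it is at most $\delta+Lw_i(1-w_i)\,\mathbb P(D^{(i)}\text{ satisfies (2)})$.*

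*Proof.* Fix the other $p$-values. Both $\mathcal T(F)$ and $R=F(\mathcal T(F))$ are nonincreasing in $P_i$. Hence $i$ is rejected when $P_i$ lies in an interval with endpoints $0$ and $s$, and $\mathcal T(F)\ge s$ for $P_i<s$.

For (i), this gives $R\ge s/\ell(D^{(i)})$ when $P_i<s$. Integrate over $P_i$.

For (ii), the conditional contribution is at most $\delta$ if $s\le\delta$, since $R\ge w_i$ on rejection. Let $s>\delta$. Then $D^{(i)}$ satisfies (2). Let $F_-$ be $F$ with the atom $i$ removed. Letting $P_i\uparrow s$ in $\mathcal T\le\mathcal S$ gives $F_-(s)\ge s/L$. Since $F_-\le1-w_i$, the conditional contribution is at most $w_is/(F_-(s)+w_i)\le Lw_i(1-w_i)$. □

### 7.1. Proof of Theorem 3.1

Condition on the non-null $p$-values. Put $n=m_0\ge1$ and $b=m_1$, and let $X_1<\dots<X_n$ be the ordered null $p$-values. If $b=0$, a rejection requires $X_1\le\delta$ by (2), so $\mathsf{FDR}\le m\delta\le L/4$. Let $b\ge1$.

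For integers $1\le a\le b$, define
$$V_a=\max\{v\le n:\ X_j\le L(a+j-1)/m\text{ for all }j\le v\},\qquad\Phi_a=\frac{V_a}{V_a+a}.$$
Let $\Phi_0=\mathbf 1\{X_1\le\delta\}$ and $\Gamma=\{X_j\le(b+j-1)/m\text{ for all }j\le n\}$. Let $N$ be the number of non-null rejections. It is a nonincreasing function of $(X_1,\dots,X_n)$.

**Step 1: $\mathsf{FDP}\le\Phi_N\mathbf 1_\Gamma$.** Suppose that $V\ge1$ nulls are rejected, so that (2) holds. If $X_j>c=(b+j-1)/m$, then $\widehat G_m(u)\le c<u$ for $u$ slightly larger than $c$. As $\delta<c<1-\delta$, this contradicts (2). Hence $\Gamma$ holds.

Let $N\ge1$ and $j\le V$. If $X_j>c=L(N+j-1)/m$, then $\widehat G_m(u)\le c/L<u/L$ on $(c,X_j)$. As $c>\delta$, this contradicts $X_j\le\mathcal S(\widehat G_m)$. Hence $V\le V_N$.

If $N=0$, the smallest $p$-value is null, and (2) gives $X_1\le\delta$.

**Step 2: $\mathbb E[\Phi_N\mathbf 1_\Gamma]\le\mathbb E[\Phi_b\mathbf 1_\Gamma]$.** Dirac-Uniform configurations are least favorable for some procedures [15], but not for all monotone ones [4], so this needs an argument. We have
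$$\Phi_b-\Phi_N=\sum_{a=0}^{b-1}(\Phi_{a+1}-\Phi_a)\mathbf 1\{N\le a\}.$$
Fix $a$, and condition on $V_{a+1}=v$ and on $X_{v+1},\dots,X_n$. The variables $y_j=mX_j/L$, $j\le v$, are then uniform on
$$\{0<y_1<\dots<y_v:\ y_j\le a+j\text{ for all }j\}.$$
This set is closed under minima and maxima. The conditioning determines $\Phi_{a+1}$. It also determines $\Gamma$, whose first $v$ constraints hold automatically because $a<b$ and $L\le1$.

Both $\Phi_{a+1}-\Phi_a$ and $\mathbf 1\{N\le a\}$ are nondecreasing in $y$. By the FKG inequality, it suffices to show that the conditional mean of $\Phi_a$ is at most $v/(v+a+1)$. If $v=0$, then $\Phi_a=0$. Assume $v\ge1$.

For $a\ge1$, the conditional probability that $V_a=k$ is $Q_k(a)Q_{v-k}(1)/Q_v(a+1)$. These numbers sum to one, so the sequence $Q_\cdot(a)$ is the $a$-th convolution power of $Q_\cdot(1)$. Thus $V_a$ is distributed as the sum of $a$ out of $a+1$ exchangeable integers with total $v$. Its mean is $va/(a+1)$. Jensen's inequality for $x\mapsto x/(x+a)$ gives the claim.

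For $a=0$, put $\theta=m\delta/L\le1/4$. By Bernoulli's inequality, the conditional mean of $\Phi_0$ is
$$1-\frac{Q_v(1-\theta)}{Q_v(1)}=1-(1-\theta)\Big(1-\frac\theta{v+1}\Big)^{v-1}\le\frac{2\theta v}{v+1}\le\frac v{v+1}.$$

**Step 3: $\mathbb E[\Phi_b\mathbf 1_\Gamma]=Lbn/m^2$.** Splitting the sample at $L(b+v)/m$ gives
$$\mathbb P(V_b=v,\ \Gamma)=\frac{n!}{m^n}\,L^v\,Q_v(b)\,Q_{n-v}\big((1-L)(b+v)\big).$$
Multiply by $v/(b+v)$, and put $k=n-v$ and $x=(1-L)m$. Then
$$\mathbb E[\Phi_b\mathbf 1_\Gamma]=\frac{Lbn}{m^{n+1}}\sum_{k=0}^{n-1}\binom{n-1}{k}x(x+Lk)^{k-1}(Lm-Lk)^{n-1-k},$$
where $x(x+Lk)^{k-1}$ is read as 1 for $k=0$. By Abel's binomial identity, the sum equals $(x+Lm)^{n-1}=m^{n-1}$.

When all non-null $p$-values are zero, the largest guarded procedure has $\mathsf{FDP}=\Phi_b\mathbf 1_\Gamma$ almost surely. This gives the case of equality. □

### 7.2. Proofs of Theorem 3.2 and Proposition 3.3

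**Construction.** Let $L=\min(4\alpha,1)$ and
$$\varepsilon_k=\max\Big\{\frac1k,\ \frac{24}{a_0}\sup_{j\ge k}b_j\Big\}.$$
This sequence decreases to 0. Choose $M\ge15$ with $\varepsilon_M\le1/3$, and let $\delta=L/(4M)$. Consider the further requirement
$$F(1-\varepsilon_k/k)>1-1/k\quad\text{for all integers }k\ge M.\tag{5}$$
If (2) and (5) hold, set
$$\mathcal T^*(F)=\max\{t\le\lambda\wedge\mathcal S(F):\ t\le\mathcal A(F)F(t)\}.\tag{6}$$
Otherwise set $\mathcal T^*(F)=0$. Every requirement is preserved when $F$ increases, so $\mathcal T^*$ is monotone. It is $(L,\delta)$-guarded and does not depend on $m$.

**Validity.** For $m\le M$, Theorem 3.1 gives $\mathsf{FDR}\le L/4\le\alpha$.

Let $m>M$ and $n=m_0\ge1$. Apply Lemma 7.1(i) with $\ell=\mathcal A$ when (5) holds and $\ell=0$ otherwise. This gives $\mathsf{FDR}\le(n/m)\,\mathbb E\,\ell(\mathbb D_{m,n-1})$, which is at most $\alpha$ if $n\le m/4$.

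If $n>m/4$, then $(n-1)/m\ge1/5$. Requirement (5) fails at $k=m$ as soon as one of the $n-1$ uniform variables exceeds $1-\varepsilon_m/m$. This has probability at least $1-e^{-\varepsilon_m/5}\ge\varepsilon_m/6$. Therefore
$$\mathsf{FDR}\le\alpha+b_m-\frac{a_0\varepsilon_m}{24}\le\alpha.$$

**Reproduction.** Fix a model. If (5) fails at $k$, then at least $j=\lceil m/k\rceil$ $p$-values exceed $1-\varepsilon_k/k$. Moreover $\varepsilon_k/k\le x_{m,j}\,j/m$, where $x_{m,j}=\varepsilon_{M\vee\lceil m/j\rceil}\le1/3$. Each $p$-value exceeds $1-s$ with probability at most $s$. Hence (5) fails with probability at most
$$\sum_{j=1}^m\binom mj\Big(\frac{x_{m,j}\,j}{m}\Big)^j\le\sum_{j\ge1}(e\,x_{m,j})^j\le3\sum_{j\ge1}(e/3)^jx_{m,j}.$$
This tends to 0 by dominated convergence. It is $O(m^{-\gamma})$ if $b_m=O(m^{-\gamma})$.

In case (i), take $\Lambda'=\Lambda$, so that the event in (3) is certain. In both cases $\Lambda'<L$. Suppose that this event holds and that $\|\widehat G_m-G\|\le\eta$, for a sufficiently small fixed $\eta$. Then (2) holds, because $G>U$ on $[\delta,1-\delta]$. With $t=\mathcal T(\widehat G_m)$ and $u\in[\delta,t]$, concavity gives
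$$\widehat G_m(u)\ge\frac utG(t)-\eta\ge\frac u{\Lambda'}-2\eta\ge\frac uL.$$
Thus $\mathcal S(\widehat G_m)\ge t$, and $\mathcal T^*(\widehat G_m)=t$ unless (5) fails. □

*Proof of Proposition 3.3.* Suppose that $F(2\alpha)<1/2$ and $\mathcal T(F)>2\alpha$. By right continuity, there is $t\in(2\alpha,\mathcal T(F)]$ with $F(t)\le1/2$. Take a non-null $P_1=0$ and a null $P_2$. If $P_2\le t$, then $\widehat G_2\ge F$, so both hypotheses are rejected. Hence $\mathsf{FDR}\ge t/2>\alpha$. □

### 7.3. Procedures of interest

*Proof of Theorem 4.1.* All three procedures have threshold $\lambda$ when $F(\lambda)\ge f_\alpha(\lambda)=\lambda/\Lambda$. For Sto02, this inequality is equivalent to $\alpha/\pi_F(\lambda)\ge\Lambda$, which justifies the stated level function.

The two one-stage procedures have the form $\max\{u\le\lambda:u\le c(u)F(u)\}$ with $c$ increasing. Put $\mathcal A(F)=c(\mathcal T(F))$. Then $\mathcal T(F)$ satisfies the inequality in (1). No larger $u\le\lambda$ does, because $c(u)\ge\mathcal A(F)$. This is the fixed point relation of [12, section 5]. Condition C.1 holds in all three cases, with $a_0=\alpha(1-\lambda)$.

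For FDR08, $F(t)\ge f_\alpha(t)$ is equivalent to $\alpha+(1-\alpha)t\le\alpha/\pi_F(t)$. The function $c$ of BR08 is at most that of FDR08 on $[0,\lambda]$, so its level is no larger. All three levels are therefore bounded by
$$\min\Big\{\Lambda,\ \alpha\big/\inf_{t\le\lambda}\pi_F(t)\Big\}.$$
This bound is Lipschitz in $F$ and is at most $\alpha/\pi$ at $1-\pi+\pi U$. Condition C.2 follows.

For Sto02, use the Lipschitz bound
$$\min\{\Lambda,\alpha/x\}\le\frac{\alpha}{x+h}+\frac{\Lambda^2}{\alpha}h\qquad(x\ge0,\ h>0)\tag{7}$$
with $h=1/(m(1-\lambda))$. If $Y$ is binomial with parameters $n-1$ and $1-\lambda$, then $\mathbb E[1/(Y+1)]\le1/(n(1-\lambda))$. Hence $b_m=O(1/m)$.

Assertion (ii) says that $\Lambda\le4\alpha$. When the inequality is strict, apply Theorem 3.2(i). For Sto02, at most $m$ rejections are lost, with probability $O(1/m)$. When $\Lambda=4\alpha$, we check (3). If $G(\lambda)>\lambda/\Lambda$, any $\Lambda'\in(\lambda/G(\lambda),\Lambda)$ works. If $G(\lambda)<\lambda/\Lambda$, then with probability tending to one the Sto02 level stays away from $\Lambda$. So do the one-stage levels, because their thresholds stay away from $\lambda$.

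Conversely, let $\Lambda>4\alpha$, which implies $\lambda>2\alpha$. Choose $s$ with $1/\Lambda<s<\min\{1/(4\alpha),1/\lambda\}$. The broken line $G$ through $(0,0)$, $(\lambda,s\lambda)$ and $(1,1)$ is a model, with $\pi_0$ equal to its final slope. It satisfies $G(\lambda)>\lambda/\Lambda$ and $G(2\alpha)<1/2$. The same holds for $\widehat G_m$ with probability tending to one, and Proposition 3.3 concludes the proof. □

*Proof of Proposition 4.3.* The maps $\mathcal B$ and $\mathcal T^\flat$ are monotone, and make sense for sub-distribution functions. Since $u/(\alpha(1-u))\ge f_\alpha(u)$, we have $F(t)=f_\alpha(t)$ at $t=\mathcal T^\flat(F)$ whenever $t<1$.

Fix a null $i$ and the other $p$-values. Let $F_-$ be $F$ without the atom $i$, and let $F_+=F_-+w_i$. Put $t_-=\mathcal T^\flat(F_-)<1$, $x=F_-(t_-)$ and $s=\max\{\mathcal B(F_+),t_-\}$. We have $t_-/(1-t_-)=\alpha x/(1-x)$. Whichever term attains the maximum,
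$$\frac s{1-s}\le\frac{\alpha F_+(s)}{1-x}.$$
If $P_i>s$, the threshold is $t_-$ and the rejected weight is $x$. If $P_i\le s$, the threshold is at least $s$ and the rejected weight is at least $F_+(s)$. The contribution of $i$ is therefore at most
$$\alpha\,\mathbb E\,\frac{w_i(1-s)}{1-x}=\alpha\,\mathbb E\,\frac{w_i\mathbf 1\{P_i>\mathcal T^\flat(F)\}}{1-F(\mathcal T^\flat(F))}.$$
These terms sum to at most $\alpha$.

In the given model, $\mathcal B(\widehat G_m)$ lies in a fixed compact subset of $(0,\tau)$ with probability tending to one. Both thresholds thus converge to $\tau$ and solve $\widehat G_m(t)=f_\alpha(t)$. By asymptotic equicontinuity of the empirical process, both equal
$$\tau+\frac{(\widehat G_m-G)(\tau)}{f_\alpha'(\tau)-G'(\tau)}+o_P(m^{-1/2}).\qquad\square$$

*Proof of Proposition 4.4.* Suppose that $\mathcal T$ is Oracle-consistent at $\pi<\pi'$. Let $t(\pi,\sigma)=\alpha(1-\sigma)/(\pi-\alpha\sigma)$, the solution of $\pi t=\alpha(1-\sigma+\sigma t)$. Let $F=\mathbb D_{m,\lceil\pi'm\rceil}$. Moving the non-null $p$-values to 0 in the model $\min\{u/\alpha,\,1-\pi'+\pi'u\}$ shows that $\mathcal T(F)\ge t(\pi',\pi')-o_P(1)$.

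Choose $\pi'<\sigma_0<\sigma<1$ with $t(\pi,\sigma)>t(\pi',\pi')$. By (4), with probability tending to $1-\pi'/\sigma_0>0$, we have $F(u)\ge1-\sigma_0(1-u)$ for all $u$. Fix such a realization. It equals 1 on some interval $[1-\eta,1]$. For $0<\varepsilon<(\sigma-\sigma_0)\eta$, let
$$G(u)=\min\{u/\alpha,\ 1-\sigma(1-u)+\varepsilon,\ 1-\pi(1-u)\}.$$
This is a model with $\pi_0=\pi$ and $G_1=1$ near 1. Its Oracle threshold is at least $t(\pi,\sigma)$. On $[0,1-\eta]$, $F-G$ is bounded away from zero. Hence $\widehat G_N\le F$ with probability tending to one as $N\to\infty$, and $\mathcal T(F)\ge t(\pi,\sigma)$.

The FDP of the Dirac-Uniform sample at threshold $u$ converges uniformly to $\pi'u/(1-\pi'+\pi'u)$. This function is strictly increasing and equals $\alpha$ at $t(\pi',\pi')$. Thus $\liminf_m\mathsf{FDR}>\alpha$, a contradiction. □

### 7.4. Proof of Theorem 5.1: part (i) and existence in part (ii)

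Write $\Lambda=\alpha/\rho$. By (7), $b_m=O(1/m)$, so the positive part of (i) follows from Theorem 3.2. If $\rho<1/4$, define $\lambda_0$ by $\Lambda=\alpha+\lambda_0-\alpha\lambda_0$, and take the broken line of section 7.3 with parameter $\lambda_0$. For $\lambda\ge\lambda_0$, the threshold of $\mathcal T_{\lambda,\rho}$ is at least $\lambda_0>2\alpha$ with probability tending to one. Proposition 3.3 applies.

Now let $\rho>1/2$ and $L=\min(2\alpha,1)>\Lambda$. Define $\mathcal T^*_\delta$ by (6) when
$$1-F(1-s)\le\max\{s,\sqrt{\delta s}\}\quad\text{for all }s\in[0,1-\delta],\tag{8}$$
and by 0 otherwise. Requirement (8) implies (2), so $\mathcal T^*_\delta$ is monotone and $(L,\delta)$-guarded.

**Reproduction.** Requirement (2) and the bound $\mathcal S$ are handled as in section 7.2. Suppose that (8) fails at some $s<\delta$, with exactly $j$ $p$-values above $1-s$. Then $s<j^2/(\delta m^2)$. The cases $j\le\delta m/3$ have total probability at most
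$$\sum_{1\le j\le\delta m/3}\Big(\frac{ej}{\delta m}\Big)^j=O(1/m).$$
The remaining cases have exponentially small probability, because $1-G(1-s)<\max\{\delta/3,\sqrt{\delta s}\}$ on $[0,\delta]$.

It remains to prove strong validity for small $\delta$. Below, sums run over the nulls, and $\pi=\sum w_i$. Put $a_0=\alpha(1-\lambda)$, $C=\Lambda^2/a_0$ and $\eta=\min\{1/4,\,a_0/(8C)\}$. Take $\delta\le\eta$.

**Case 1: all null weights are at most $\eta$.** If $\pi\le1/2$, Lemma 7.1(i) gives $\mathsf{FDR}\le\pi\Lambda\le\alpha$. Let $\pi>1/2$ and $\sigma^2=\sum w_i^2\le\eta$. Let $Y$ be the null weight above $\lambda$, and $Y_{-i}$ the same weight without $i$. Then
$$\sum_i\mathbb E\,\frac{w_i(1-\lambda)}{Y_{-i}+w_i}=\sum_i\mathbb E\,\frac{w_i\mathbf 1\{P_i>\lambda\}}{Y}\le1,$$
as for the weighted Storey procedures in [10, section 4.2]. By (7) with $h=w_i/(1-\lambda)$,
$$\sum_iw_i\,\mathbb E\,\mathcal A(D^{(i)})\le\alpha+C\sigma^2.$$
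If some null $j\ne i$ has $1-P_j<w_j^2/\eta$, then $D^{(i)}$ violates (8). This has probability at least
$$1-e^{-(\sigma^2-w_i^2)/\eta}\ge\frac{\sigma^2-w_i^2}{2\eta}.$$
Also $\sum w_i(\sigma^2-w_i^2)\ge(\pi-\eta)\sigma^2\ge\sigma^2/4$. Lemma 7.1(i) now yields
$$\mathsf{FDR}\le\alpha+C\sigma^2-\frac{a_0\sigma^2}{8\eta}\le\alpha.$$

**Case 2: some null weight exceeds $\eta$.** Suppose that there are such configurations with $\mathsf{FDR}>\alpha$ along a sequence $\delta\to0$. Order the null weights decreasingly and pad them with zeros. Along a subsequence, $w_i\to\bar w_i$ for each $i$, and $1-\pi\to q$. Put
$$W=\sum_i\bar w_i\ge\eta,\qquad d=q+W,\qquad c=1-d.$$
Thus $c$ is the limiting mass of the vanishing weights.

Use one sequence of uniform variables for all configurations. Let $D$ be the weighted distribution function with the non-null $p$-values at 0. It converges uniformly in probability to
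$$\bar D(u)=q+cu+\sum_i\bar w_i\mathbf 1\{P_i\le u\}.$$
Indeed, the terms with $i>I$ form a nondecreasing process with linear mean and pointwise variance at most $1/I$. Likewise $D^{(i)}$ converges to $\bar D^{(i)}$, obtained by moving $P_i$ to 0.

At these limits $\mathcal A\le\min(2\alpha,\alpha/c)$. Applying (4) to finitely many atoms, and letting their number grow, gives
$$\mathbb P(\bar D\ge U)\le\frac qd,\qquad\mathbb P(\bar D^{(i)}\ge U)\le\frac{q+\bar w_i}d.$$
Note that (2) implies $F\ge U-\delta$ on $[0,1]$. For $i\le I$, use both parts of Lemma 7.1. For $i>I$, use part (i) together with $D^{(i)}\le\min(1,D+1/I)$. Letting $\delta\to0$ and then $I\to\infty$, we obtain
$$\limsup\frac{\mathsf{FDR}}\alpha\le\frac{cq}d\min\Big(2,\frac1c\Big)+\sum_i\frac{\bar w_i(q+\bar w_i)}d\min\Big(2(1-\bar w_i),\frac1c\Big).\tag{9}$$
We show that the right-hand side is less than 1, which is a contradiction.

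If $c>1/2$, it is at most $q/d+W/c<1$.

If $c\le1/2$, it is at most $2K/d$, where $K=cq+\sum\bar w_i\varphi(\bar w_i)$ and $\varphi(w)=(q+w)(1-w)$. With $p=c+W=1-q$, we have $\varphi(w)=q+w(p-w)$.

- If $W\le c$, then $\varphi$ increases on $[0,W]$, so $K\le cq+Wd(1-W)$. With $z=2d-1\ge0$,
$$\frac d2-K\ge d\Big(W-\frac z{2d}\Big)^2+\frac{z(2d^2-z)}{4d}>0,$$
because $2d^2>z$ and $W>0$.
- If $W>c$, then $W>p/2$ and $K\le pq+Wp^2/4$. Hence
$$\frac d2-K\ge\frac q2-pq+\frac p8=p^2-\frac{11}8p+\frac12>0.$$

Therefore $\mathcal T^*_\delta$ is strongly valid for all small $\delta$. □

### 7.5. Proof of Theorem 5.1: impossibility in part (ii)

Let $\rho<1/2$. Put $\Lambda=\alpha/\rho$, $d=1-\rho$, $W=1/2-\rho$ and $k=1/\Lambda-1/2$. We build a configuration with null weight $1/2$ that often dominates a sample from a model with $\pi_0=\rho$.

Take small $\theta,\beta>0$ and a large integer $I$. Let $G=\rho U+H$, where
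$$H(u)=\min\{(k+W+\beta)u,\ \theta+(d-\theta)u/\lambda,\ d\}.$$
Since $k+W>d$, we have $H(\lambda)=d$ for $\lambda$ near 1. Then $G$ is a model with $\pi_0=\pi_G(\lambda)=\rho$. At $t=\Lambda\theta$ we have $G(t)>t/\Lambda$. If a monotone $\mathcal T^*$ reproduces $\mathcal T_{\lambda,\rho}$, it follows that $\mathcal T^*(\widehat G_N)\ge t$ with probability tending to one as $N\to\infty$.

Form a weighted distribution function $F$ from three groups:

- the null $p$-values of $\widehat G_N$, with equal weights totalling $\rho$;
- $I$ further independent nulls of weight $W/I$ each, with cumulative weight $Z(u)$;
- finitely many deterministic non-nulls of total weight $1/2$, whose cumulative weight $J$ satisfies $\min(1/2,\,ku+3\beta)\le J(u)\le ku+4\beta$.

Consider the events
$$E_1=\{\|Z-WU\|\le\beta\},\qquad E_2=\{W-Z(u)\le(d-2\theta)(1-u/\lambda)_+\text{ for all }u\}.$$
By (4), $\mathbb P(E_2)=\lambda^I(1-W/(d-2\theta))$.

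Suppose that both events hold. Where $J<1/2$, we have $J+Z\ge H+\beta$. Where $J=1/2$ and $Z<W$, we have $1-u/\lambda\ge W/I$, and so $J+Z\ge H+\theta W/I$. Everywhere else $J+Z=d$, and there $F\ge\widehat G_N$ because $\lceil\rho N\rceil/N\ge\rho$.

Consequently, on $E_1\cap E_2$ and outside an event whose probability vanishes as $N\to\infty$, we have $F\ge\widehat G_N$ and $\mathcal T^*(F)\ge t$. Outside another such event, the null weight below each $u$ is at least $u/2-2\beta$. The weighted FDP at $u\ge t$ is then at least $(u/2-2\beta)/(u/\Lambda+2\beta)$, which increases with $u$. Strong validity therefore requires
$$\alpha\ge\frac{t/2-2\beta}{t/\Lambda+2\beta}\left[\lambda^I\Big(1-\frac W{d-2\theta}\Big)-\mathbb P(E_1^c)\right].$$
Let $\lambda\to1$, $I\to\infty$, $\beta\to0$ and $\theta\to0$, in this order. The right-hand side tends to
$$\frac\Lambda2\cdot\frac1{2d}=\frac{\alpha}{4\rho(1-\rho)}>\alpha .$$
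Hence, for suitable fixed $\theta$, $\beta$ and $I$, the requirement fails for all $\lambda$ close enough to 1. □
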